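# Following, Leading and Nash: Tight Bounds in the Two-Player Lottery Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-player Lottery Colonel Blotto game, a player may move before its rival, after it, or at the same time. Liu, Ni, Shen, Wang and Zhang bounded the leader's gain over Nash equilibrium. They asked how the follower fares, and when a player would rather follow than lead.

We give tight bounds for pure strategies, positive real values and any number of battlefields. For every budget ratio, we determine exactly which pairs of Nash utility and follower utility a player can have. We also find the largest ratio between its utilities as follower and as leader. Against either alternative, following gains a factor less than 2, and 2 is approached as the follower's budget share tends to zero. One explicit family of two-battlefield games is extremal in both comparisons.

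We further show that the known bound on the leader's gain is tight at every budget ratio, even when the Nash equilibrium is unique. Finally, with three or more battlefields, there need not be a budget threshold that decides whether commitment benefits both players.

## 1 Introduction

Firms and political campaigns often fix their spending plans at different times, so that one side sees the other's allocation before choosing its own. The early mover can steer its rival away from the markets it cares about. The late mover may also profit, because the two sides then overlap less. It is natural to ask how large each effect can be.

Liu et al. [2025] study this question in the *Lottery Colonel Blotto game*, where each battlefield is shared in proportion to the resources placed on it. They characterize the optimal commitment. They prove that a leader with budget $x_a$, facing budget $x_b$, earns at most $(x_a+x_b)/x_a$ times its Nash utility. They also observe, in a two-battlefield example, that both players gain once the leader's budget passes a threshold.

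Their conclusion poses two questions about the two-player game. How does the follower's Stackelberg utility compare with its Nash utility? And who benefits from moving first? A difficulty is that Nash equilibria have no known general closed form and need not be unique. We avoid computing them, and instead compare every game with a two-battlefield game that gives the follower the same utility.

### 1.1 Our Contribution

Let $s$ and $\sigma=1-s$ be the budget shares of the leader and the follower. All results concern two players, pure strategies and positive real values.

- We describe exactly the possible pairs of the follower's Nash and Stackelberg utilities (Theorem 1). The Stackelberg-to-Nash ratio has infimum $\sigma$. Its supremum is below 2, and equals $2-(6+o(1))\sigma^{2/3}$ as $\sigma\to0$ (Corollary 1).
- We show that the largest gain from following rather than leading is a root of an explicit quartic. It exceeds 1 for every $\sigma$, and equals $2-(4+o(1))\sqrt\sigma$ as $\sigma\to0$ (Theorem 2). At most one player strictly prefers to follow (Theorem 3).
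- We prove the threshold observation for two battlefields, whenever the Nash equilibrium is unique. With $n$ battlefields, the follower's preference can reverse $2n-3$ times as the budgets vary (Theorem 4).
- We show that the leader's factor $1/s$ is tight for every $s$, already for two battlefields and a unique Nash equilibrium (Theorem 5).

### 1.2 Related Work

**Lottery Colonel Blotto Games.** Friedman [1958] solves the game with common values. For player-specific values, Kim et al. [2018] and Li and Zheng [2022] reduce the Nash equilibria to one scalar equation, and Kovenock and Rojo Arjona [2019] characterize best responses. The closest work is Liu et al. [2025]. Our Lemmas 1 and 2 recast these known descriptions of equilibrium and commitment in terms of winning probabilities.

**The Order of Moves.** Dixit [1987] and Baik and Shogren [1992] study commitment and timing in single-prize contests with costly effort. Hoffmann and Rota-Graziosi [2012] treat more general conflicts. Chandan et al. [2020] consider pre-commitment to one battlefield under the winner-takes-all rule. Letchford et al. [2014] measure the value of commitment by worst-case utility ratios, as we do.

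**Moment Inequalities.** That two-point distributions are extremal under moment constraints is a classical idea [Karlin and Studden, 1966]. So is comparing variances through a single crossing [Karlin and Novikoff, 1963]. We use both ideas and prove the inequalities that we need.

## 2 Preliminaries

Players $a$ and $b$ divide budgets $x_a=s$ and $x_b=\sigma$ among $n$ battlefields, where $s,\sigma>0$ and $s+\sigma=1$. Player $i$ values battlefield $j$ at $v_{ij}>0$ and wins it with probability $x_{ij}/(x_{aj}+x_{bj})$. Its utility is the expected value won. We normalize $\sum_jv_{ij}=1$, which does not change ratios between a player's utilities. As in Liu et al. [2025], an empty battlefield goes to the follower. In simultaneous play the tie rule is irrelevant.

Write $L_i$ for player $i$'s Stackelberg utility when it leads, $F_i$ for its utility when it follows, and $N_i$ for its utility in a given Nash equilibrium. Put
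$$t_j=\frac{v_{aj}}{v_{bj}},\qquad E[f]=\sum_jv_{bj}f_j,\qquad c=\frac{1+\sigma}2=1-\frac s2 .$$
Thus $E[t]=1$. Variances use the same weights. We specify a game by giving $v_b$ and a vector proportional to $t$.

**Lemma 1** (cf. Kim et al. [2018]; Li and Zheng [2022]). *Let $q_j(\mu)=\mu t_j/(1+\mu t_j)$. The Nash equilibria correspond one-to-one to the roots $\mu>0$ of*
$$E[q(q-s)]=0,\tag{1}$$
*and $q_j$ is the probability that $a$ wins battlefield $j$.*

The left side of (1) is negative for small $\mu$ and positive for large $\mu$, so an equilibrium exists.

**Lemma 2** (cf. Liu et al. [2025], Theorem 1 and Lemmas 2–3). *We have*
$$L_a=\max\{E[tp]:\ p\in[0,1]^n,\ E[p(p-s)]\le0\}.\tag{2}$$
*The maximizer is unique and gives $a$'s winning probabilities when it leads. It is $p_j=\min\{1,s/2+\kappa t_j\}$, where $\kappa>0$ is the unique number for which $E[p(p-s)]=0$.*

Appendix A proves both lemmas. The follower's winning probabilities are $g=1-p=\max\{c-\kappa t,0\}$. Write $F=F_b=E[g]$. Since $p(p-s)=\sigma-2cg+g^2$, we have
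$$E[g^2]=2cF-\sigma,\qquad \operatorname{Var}g=W:=(1-F)(F-\sigma),\qquad E[g(c-g)]=\sigma-cF.\tag{3}$$
Conversely, if $\max\{c-\kappa t,0\}$ has mean $F$ and variance $W$ for some $\kappa>0$, then $F_b=F$ by Lemma 2.

For $m\in(0,1)$, let $V_{\mathcal G}(m)$ be the variance of $q(\mu)$ in the game $\mathcal G$, at the unique $\mu$ with $E[q(\mu)]=m$. By (1), a number $N$ is a Nash utility of $b$ if and only if
$$V_{\mathcal G}(1-N)=(1-N)(N-\sigma).\tag{4}$$

**Lemma 3.** *If $v_a=v_b$, then $N_b=L_b=F_b=\sigma$. Otherwise $\sigma<N_b\le L_b<1$ and $\sigma<F_b<\sigma/c$.*

*Proof.* If $t$ is constant, then $p=q=s$, and symmetrically when $b$ leads. Otherwise $q$ is nonconstant. So is $p$, because a constant $p$ would equal $s<1$ and force $t$ to be constant. Hence (3) and (4) give $F_b,N_b>\sigma$. Since $0\le g<c$ and $g\not\equiv0$, the last identity in (3) gives $F_b<\sigma/c$. Finally, $q$ is feasible in (2) and the all-ones vector is not. Thus $N_a\le L_a<1$, and likewise for $b$. ∎

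## 3 A Reduction to Two Battlefields

In this section we fix the follower's utility $F\in(\sigma,\sigma/c)$ and find the game in which its alternatives are least attractive. Let
$$d=\frac{E[g^2]}{E[g]}=2c-\frac\sigma F,$$
so that $F<d<c$. Define the game $\mathcal H_F$ by
$$v_b=\Big(\frac Fd,\ 1-\frac Fd\Big),\qquad t\propto(c-d,\ c).$$
The vector $g=(d,0)$ has mean $F$ and variance $W$, so the follower earns $F$ in $\mathcal H_F$. The leader spends just enough on the second battlefield to make the follower abandon it.

The first comparison controls Nash equilibria, and the second controls the utility from leading. The proofs are in Appendix B.

**Lemma 4.** *For every game $\mathcal G$ with $F_b=F$ and every $m\in(0,1)$,*
$$V_{\mathcal H_F}(m)\ \le\ V_{\mathcal G}(m)\ <\ W\max\Big\{\frac{1-m}F,\ \frac m{c-F}\Big\}^2 .$$

**Lemma 5.** *Let*
$$\Lambda(F)=\frac\sigma2\left(1+\sqrt{1+\frac{FW}{c(\sigma-cF)}}\right).$$
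*Every game with $F_b=F$ has $L_b\ge\min\{\Lambda(F),F\}$. If $\Lambda(F)\le F$, then $L_b=\Lambda(F)$ in $\mathcal H_F$.*

## 4 Following vs. Nash

We now determine every pair of Nash and Stackelberg utilities that the follower can have.

**Theorem 1.** *Fix $\sigma\in(0,1)$. A pair $(N,F)\neq(\sigma,\sigma)$ equals $(N_b,F_b)$ for some game and some Nash equilibrium if and only if $\sigma<N<1$, $\sigma<F<\sigma/c$, and*
$$F^2W(1-N)(2N-\sigma)^2\le(N-\sigma)\big[NW+(1-N)F^2+\sigma-cF\big]^2,\tag{5}$$
$$(1-N)(N-\sigma)<W\max\Big\{\frac NF,\ \frac{1-N}{c-F}\Big\}^2,\tag{6}$$
*where $W=(1-F)(F-\sigma)$. Three battlefields suffice for every such pair. Equality holds in (5) exactly when $N$ is a Nash utility of $b$ in $\mathcal H_F$.*

The two inequalities are the two sides of Lemma 4, read through (4). For the converse, we deform $\mathcal H_F$ while keeping $F$ fixed. Appendix C gives the details and derives the following corollary.

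**Corollary 1.** *Every Nash equilibrium satisfies $\sigma<F_b/N_b<2/(1+\sigma)$. For each $\sigma$, the infimum of this ratio is $\sigma$, and its supremum $\Gamma(\sigma)$ equals the supremum over the games $\mathcal H_F$. As $\sigma\to0$,*
$$\Gamma(\sigma)=2-(6+o(1))\,\sigma^{2/3},$$
*and this rate is achieved by games with a unique Nash equilibrium.*

A follower with a small budget can therefore lose almost all of its Nash utility, but can never double it.

## 5 Following vs. Leading

Leading is always at least as good as Nash play, so it is the harder benchmark. Following can beat it nonetheless, even for a player who holds most of the resources.

**Theorem 2.** *Fix $\sigma\in(0,1)$.*

1. *A pair $(L,F)$ with $L<F$ equals $(L_b,F_b)$ for some game if and only if $\sigma<F<\sigma/c$ and $L\ge\Lambda(F)$. Two battlefields suffice.*
2. *The maximum of $F_b/L_b$ over all games is the unique root $R(\sigma)\in(1,1/c)$ of*
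$$16c^2(1-cR)^2=\sigma s^2R^3(4c-\sigma R).\tag{7}$$
*As $\sigma\to0$, $R(\sigma)=2-(4+o(1))\sqrt\sigma$.*

The proof is in Appendix D. With equal budgets, (7) becomes $9(4-3R)^2=R^3(6-R)$, so the largest second-mover advantage is about 6.3%.

The next result shows that the two players never both have this advantage.

**Theorem 3.** *If $v_a\ne v_b$, then $L_a-s>F_b-\sigma$ and $L_b-\sigma>F_a-s$. Hence $L_a+L_b>F_a+F_b$, and at least one player strictly prefers to lead.*

*Proof.* We have $\kappa t=c-g$ wherever $g>0$. So (3) gives $\kappa(1-L_a)=E[\kappa tg]=\sigma-cF$. Also $\kappa=E[\kappa t]\ge c-F$. Therefore
$$L_a-s\ge\sigma-\frac{\sigma-cF}{c-F}=\frac{s/2}{c-F}(F-\sigma)>F-\sigma,$$
because $0<c-F<c-\sigma=s/2$. Exchange the players and add. ∎

## 6 The Budget Threshold

The maximizer in (2) is unique, so the leader strictly gains whenever $p\ne q$. Commitment therefore strictly benefits both players exactly when $F_b>N_b$. We now fix the values and ask how this condition depends on $s$.

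**Theorem 4.**

1. *Suppose that $t$ takes exactly two values $t_1<t_2$. Let $\chi=\sqrt{E[t^2]}$ and*
$$s^*=\frac{2\chi^2}{(\chi+t_1)(\chi+t_2)}.$$
*At every $s$ with a unique Nash equilibrium, $F_b-N_b$ has the sign of $s-s^*$.*
2. *For every $n\ge2$, there are values on $n$ battlefields such that the Nash equilibrium is unique for every $s\in(0,1)$, and $F_b-N_b$ changes sign at least $2n-3$ times as $s$ increases.*

At $s=s^*$ the Stackelberg outcome is a Nash equilibrium, so $s^*/(1-s^*)$ is the budget ratio in Theorem 3 of Liu et al. [2025]. Part 1 proves the pattern they observed, and part 2 shows that it fails already for three battlefields. The proof is in Appendix E.

## 7 The Leader's Advantage Is Tight

Corollary 1 of Liu et al. [2025] gives $L_a/N_a\le1/s$. We show that this bound cannot be improved. The construction uses a decoy, which is a battlefield that matters to the follower but is nearly worthless to the leader. Only a committed leader can credibly contest it.

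**Theorem 5.** *For every $s\in(0,1)$ and $\varepsilon>0$, some two-battlefield game has a unique Nash equilibrium and satisfies $N_a<s+\varepsilon$ and $L_a>1-\varepsilon$.*

*Proof.* Fix $P$ with $\max\{s,1-\varepsilon\}<P<1$. Choose $v_b$ so that $v_{b1}s^2/4=v_{b2}P(P-s)$, and let $t\propto(\tau,1)$ with $\tau\to0$. The vector $(s/2,P)$ is feasible in (2), so $L_a\ge v_{a2}P\to P$.

In any Nash equilibrium, $q_1<s<q_2$ and
$$v_{b2}q_2(q_2-s)=v_{b1}q_1(s-q_1)\le v_{b1}s^2/4.$$
Thus $q_2\le P$, and the odds $z=q_2/(1-q_2)$ lie in the fixed interval $[s/\sigma,P/(1-P)]$. It follows that $q_1\le\tau z\to0$. The displayed equality then gives $N_a\le q_2\to s$.

On this interval, the derivative of $v_{b2}q_2(q_2-s)$ in $z$ is bounded below by a positive constant. That of $v_{b1}q_1(q_1-s)$ is $O(\tau)$. So (1) has only one root for small $\tau$. ∎

**Technical Remark.** Corollary 2 of Liu et al. [2025] states that the leader's ratio is unbounded. Theorem 5 confirms this, but the example given there does not show it. That example has budgets $(\epsilon,1)$ and unnormalized values $v_a=(\epsilon,1)$, $v_b=(\delta,1)$ with $\delta=o(\epsilon)$. It lies outside the assumption $v_{a1}\le v_{b1}$ of their Theorem 5. The constraint in (2) gives $p_2\le s(1+\delta/4)$, so the leader earns at most $\epsilon(2+\delta/4)$. Its Nash utility is at least $s(1+\epsilon)=\epsilon$, so the ratio stays bounded.

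## 8 Conclusion and Future Work

Leading can multiply a player's Nash utility by almost the reciprocal of its budget share, whereas following cannot double it. The largest gains from following occur on two battlefields. Additional battlefields do, however, destroy the budget threshold for mutual benefit.

Two questions remain. The infimum in Corollary 1 ranges over all Nash equilibria, and we have not determined it for games with a unique equilibrium. It would also be interesting to find the largest factor by which both players can gain at once.

## A. Omitted Proofs from Section 2

Write $T_j=x_{aj}+x_{bj}$.

**Proof of Lemma 1.** All allocations are positive in equilibrium. Indeed, on an empty battlefield some player gains by making an arbitrarily small bid. A player who is alone on a battlefield gains by moving part of that bid to one that its rival occupies.

Let $q_j=x_{aj}/T_j$. By concavity, a positive profile is an equilibrium exactly when
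$$v_{aj}(1-q_j)=\lambda_aT_j,\qquad v_{bj}q_j=\lambda_bT_j$$
for all $j$ and some $\lambda_a,\lambda_b>0$. As $\sum_jT_j=1$, this says that $q=q(\lambda_b/\lambda_a)$ and $T_j=v_{bj}q_j/E[q]$. The remaining budget condition $\sum_jq_jT_j=s$ is (1). ∎

**Proof of Lemma 2.** Take any commitment, and let $p$ be the leader's winning probabilities after the best response. Where $x_{aj}=0$, the follower spends nothing and $p_j=0$. Elsewhere its utility is strictly concave, and for some $\lambda>0$ we have $v_{bj}p_j\le\lambda T_j$, with equality if $x_{bj}>0$. Thus, for every $j$,
$$\lambda x_{bj}=v_{bj}p_j(1-p_j),\qquad\lambda x_{aj}\ge v_{bj}p_j^2.$$
Summing gives $\sigma E[p^2]\le sE[p(1-p)]$, which is the constraint in (2).

Conversely, let $p\in(0,1]^n$ satisfy the constraint with equality. Set $T_j=v_{bj}p_j/E[p]$, $x_{aj}=p_jT_j$ and $x_{bj}=(1-p_j)T_j$. Both budgets are spent and the follower's marginal utilities are all equal, so this commitment induces $p$.

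Now let $p=\min\{1,s/2+\kappa t\}$. As $\kappa$ grows from 0, $E[p(p-s)]$ increases continuously from $-s^2/4$, and strictly until it reaches $\sigma$. So it has a unique zero. At that $\kappa$, the vector $p$ is the unique maximizer of $E[2\kappa tp-p(p-s)]$ over $[0,1]^n$, and hence of (2). ∎

## B. Omitted Proofs from Section 3

Write $w=c-g=\min\{\kappa t,c\}$. Primes denote quantities in $\mathcal H_F$.

**Proof of Lemma 4.** Let $q=q(\mu)$ have mean $m$. Steps 1–3 prove the lower bound and Step 4 proves the upper bound.

*Step 1: truncation.* Choose $\nu>0$ so that $\bar q=\nu w/(1+\nu w)$ has mean $m$, and put $\theta=\nu c/(1+\nu c)$. Since $w\le\kappa t$, we have $\nu\kappa\ge\mu$. Hence $q\le\bar q\le\theta$ where $w<c$, while $\bar q=\theta$ elsewhere. So $(q-\bar q)(\bar q-\theta)\ge0$ everywhere. As the means agree,
$$\operatorname{Var}q-\operatorname{Var}\bar q=E[(q-\bar q)^2]+2E[(q-\bar q)(\bar q-\theta)]\ge0.$$

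*Step 2: a bound in terms of $\theta$.* Direct calculation gives
$$\theta-\bar q=\frac\theta c\,g\,(1-\bar q)=\frac\theta c\cdot\frac g{1+\nu c-\nu g}.\tag{8}$$
In particular $\theta>m$. By Cauchy–Schwarz and (8),
$$(\theta-m)^2\le E\Big[\frac{\theta-\bar q}{1-\bar q}\Big]\,E[(\theta-\bar q)(1-\bar q)]=\frac{\theta F}c\big[(\theta-m)(1-m)+\operatorname{Var}\bar q\big].$$
Therefore
$$\operatorname{Var}\bar q\ge\Phi(\theta):=(\theta-m)\Big[\frac cF\Big(1-\frac m\theta\Big)-(1-m)\Big].$$
In $\mathcal H_F$, truncation changes nothing and $g$ is nonzero on only one battlefield. So equality holds there, and $V_{\mathcal H_F}(m)=\Phi(\theta')>0$. Both factors of $\Phi$ are positive at $\theta'$ and increasing in $\theta$. It therefore suffices to show that $\theta\ge\theta'$.

*Step 3: comparing $\theta$ with $\theta'$.* Under the probability weights $v_{bj}g_j/F$, the mean of $g$ is $d$. Jensen's inequality and (8) give
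$$m\le\theta-\frac\theta c\cdot\frac F{1+\nu c-\nu d}.$$
The right side is the mean of $\nu w/(1+\nu w)$ in $\mathcal H_F$ at the same $\nu$. That mean increases in $\nu$ and equals $m$ at $\nu'$. Hence $\nu\ge\nu'$ and $\theta\ge\theta'$.

*Step 4: the upper bound.* Let $k=\max\{(1-m)/F,\ m/(c-F)\}$ and $\ell(x)=m+k(x-c+F)$. Then $\ell(w)$ has mean $m$ and variance $k^2W$. Moreover, $\ell(0)\le0$ and $\ell(c)\ge1$.

Where $w<c$, the difference $\ell(w)-q$ is a strictly convex function of $w$ whose value at 0 is nonpositive. Where $w=c$, the difference is positive. So once it is nonnegative at some value of $t$, it is positive at all larger values.

This difference has mean zero and $t$ is nonconstant. It therefore takes both signs, with the negative values at smaller $t$. The sum $\ell(w)+q$ increases strictly with $t$, so some constant $C$ strictly separates its values on the negative and positive groups. Then
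$$k^2W-\operatorname{Var}q=E\big[(\ell(w)-q)(\ell(w)+q-C)\big]>0.\qquad∎$$

**Proof of Lemma 5.** Exchanging the players in (2) gives
$$L_b=\max\{E[u]:\ u\in[0,1]^n,\ E[tu(u-\sigma)]\le0\}.\tag{9}$$
In $\mathcal H_F$ we have $w=(c-d,c)$ and
$$E'[w]\,E'[1/w]=\frac{(c-F)(c-d+F)}{c(c-d)}=1+\frac{FW}{c(\sigma-cF)}.$$
There the constraint in (9) reads $E'[w(u-\sigma/2)^2]\le\sigma^2E'[w]/4$. Cauchy–Schwarz gives $L_b'\le\Lambda$, where $\Lambda=\Lambda(F)$. It remains to prove the general lower bound.

In $\mathcal H_F$, let $\rho=\sqrt{E'[w]/E'[1/w]}$ and $u^*=\frac\sigma2(1+\rho/w)$. Then $E'[u^*]=\Lambda$ and $E'[wu^*(u^*-\sigma)]=0$. Write $u^*=\alpha+\beta g$ on the two battlefields. Since $0<\rho<c$, we have $0<\alpha<\sigma$ and $\beta>0$.

In an arbitrary game with $F_b=F$, put $u=\alpha+\beta g$, so that $E[u]=\Lambda$. Where $\kappa t>w$, we have $g=0$ and hence $u(u-\sigma)<0$. Thus
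$$\kappa E[tu(u-\sigma)]\le E[(c-g)(\alpha+\beta g)(\alpha+\beta g-\sigma)].$$
The expression inside the right-hand expectation is a cubic in $g$ with leading coefficient $-\beta^2$. The first two moments of $g$ agree with those in $\mathcal H_F$, while
$$E[g^3]\ge\frac{E[g^2]^2}{E[g]}=Fd^2=E'[g^3].$$
So the expectation of the cubic is at most its value in $\mathcal H_F$, which is zero.

Finally, let $\zeta=\min\{1,F/\Lambda\}$. The vector $\zeta u$ still satisfies the quadratic constraint. Also $0<u\le\alpha+\beta c\le c\Lambda/F$, so $\zeta u\le c<1$. Hence $\zeta u$ is feasible in (9), with value $\min\{\Lambda,F\}$. ∎

## C. Omitted Proofs from Section 4

**Proof of Theorem 1.** The ranges of $N$ and $F$ are necessary by Lemma 3. Put $m=1-N$ and $D=\sqrt{m(N-\sigma)}$, so that $D^2<mN$.

In a two-battlefield game with $t_1<t_2$, let $\eta=\sqrt{v_{b2}/v_{b1}}$ and $y=\sqrt{V_{\mathcal G}(m)}$. Then
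$$q=(m-\eta y,\ m+y/\eta).\tag{10}$$

*Necessity.* In $\mathcal H_F$ we have $\eta=\sqrt W/F$. The odds of $q_1$ and $q_2$ are in the ratio $(c-d):c$, which is equivalent to $d\,q_1(1-q_2)=(c-d)(q_2-q_1)$. Substituting (10) gives
$$y^2-By+mN=0,\qquad B=\frac{NW+mF^2+\sigma-cF}{F\sqrt W}.$$
The roots have product $mN$. Also $y^2<mN$, because $0<q<1$. So $y$ is the smaller root, and the larger root exceeds $\sqrt{mN}>D$.

Consequently $V_{\mathcal H_F}(m)\le D^2$ if and only if $D^2+mN\le BD$. Squaring and dividing by $m$ gives (5), with matching equality cases. Lemma 4 and (4) now show that (5) and (6) are necessary.

*Sufficiency.* Assume (5) and (6), so $V_{\mathcal H_F}(m)\le D^2$. We give a continuous path of games with $F_b=F$ that starts at $\mathcal H_F$ and reaches $V_{\mathcal G}(m)>D^2$. Some game on the path then satisfies (4). Along each path, $g$ keeps mean $F$ and variance $W$.

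We use one limit. If $t_1/t_2\to0$ and $\eta$ tends to a positive value, then $q_1(1-q_2)\to0$. By (10),
$$V_{\mathcal G}(m)\to\min\{m^2/\eta^2,\ N^2\eta^2\}.\tag{11}$$
By (6), at least one of the following cases holds.

*Case 1: $D^2<Wm^2/(c-F)^2$.* Increase $\eta$ from $\sqrt W/F$ towards $\eta^*=(c-F)/\sqrt W$. This value is larger because $F(c-F)-W=\sigma-cF>0$. Along the way, take
$$g=(F+\eta\sqrt W,\ F-\sqrt W/\eta),\qquad t\propto c-g.$$
Then $t_1/t_2\to0$, and the first term in (11) exceeds $D^2$ by assumption.

For the second term, note that $W=s^2/4-(c-F)^2$ and $c-F>c-\sigma/c=s^2/(4c)$. These give $(\eta^*)^2>s^2/(4\sigma)$. On the other hand,
$$\frac{D^2}{N^2}=\frac1\sigma\Big(\frac\sigma N-\sigma\Big)\Big(1-\frac\sigma N\Big)\le\frac{s^2}{4\sigma}.$$
So the second term also exceeds $D^2$.

*Case 2: $D^2<WN^2/F^2$.* Suppose first that $m\ge v_{b2}$ in $\mathcal H_F$, or equivalently $m\ge N\eta^2$. Increase $t_2/t_1$ to infinity, which leaves $g=(d,0)$ unchanged. The limit (11) is $N^2\eta^2=WN^2/F^2>D^2$.

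If instead $m<v_{b2}$, split from battlefield 2 a third battlefield with $v_{b3}=m$ and $t_3=t_2$. Increase $t_3/t_2$ to infinity, which again leaves $g$ unchanged. Then $q\to(0,0,1)$, and the variance tends to $mN>D^2$. ∎

**Proof of Corollary 1.** The strict bounds follow from Lemma 3. For fixed $F$, both (5) and (6) hold when $N$ is close enough to 1. Letting $N\to1$ and then $F\to\sigma$ gives the infimum.

If $(N,F)$ occurs in a game with $v_a\ne v_b$, then $V_{\mathcal H_F}(m)\le m(s-m)$ at $m=1-N$. The reverse strict inequality holds at $m=s$. By continuity and (4), $\mathcal H_F$ has an equilibrium with $N_b\le N$. So these games determine $\Gamma(\sigma)$.

For the asymptotics, write $F=\sigma/(c(1+\tau))$ and $N=\sigma(1+\xi)$ with $\tau,\xi>0$. Then
$$\frac FN=\frac2{(1+\sigma)(1+\tau)(1+\xi)}.$$
As $\sigma,\tau,\xi\to0$, the right side of (5) divided by its left side is
$$(1+o(1))\,\frac{\xi(\tau+5\sigma)^2}{4\sigma^2}.$$
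For $\tau=2\sigma^{2/3}$, continuity gives equality in (5) at some $\xi=(1+o(1))\sigma^{2/3}$. This proves the lower bound on $\Gamma$.

For the upper bound we may therefore assume $\tau,\xi=O(\sigma^{2/3})$. The AM–GM inequality and (5) give
$$\xi+\tau+5\sigma\ge3\big(\xi(\tau+5\sigma)^2/4\big)^{1/3}\ge(3-o(1))\sigma^{2/3},$$
which is the required bound.

Finally, $t_1/t_2=\tau$ in $\mathcal H_F$, and every equilibrium has $q_2>s$. For $\tau=2\sigma^{2/3}$ and every $\mu$ with $q_2>s$, the odds of $q_1$ exceed $\tau s/\sigma$, which tends to infinity. So $q_1>s/2$ on this range when $\sigma$ is small. The left side of (1) is then strictly increasing there, and the equilibrium is unique. ∎

## D. Omitted Proofs from Section 5

**Proof of Theorem 2.** *Part 1.* Necessity follows from Lemmas 3 and 5. Conversely, let $\Lambda(F)\le L<F$. Start from $\mathcal H_F$, where $L_b=\Lambda(F)$, and increase $t_2/t_1$. This keeps $F_b=F$, and $L_b$ varies continuously by the formula in Lemma 2. Eventually $(1,\sigma/2)$ is feasible in (9), giving $L_b\ge F/d>F$. So the value $L$ is attained along the way.

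*Part 2.* By Lemma 3, $F_b/L_b<1/c$. By part 1, a ratio $R\in(1,1/c)$ occurs exactly when $F/R\ge\Lambda(F)$ for some $F\in(\sigma,\sigma/c)$. This inequality is equivalent to
$$\frac FR\Big(\frac FR-\sigma\Big)\ge\frac{\sigma^2FW}{4c(\sigma-cF)}.$$
Substitute $y=\sigma/F-c\in(0,s/2)$, for which $W=F^2(s^2/4-y^2)/\sigma$. The condition becomes
$$-R(4c-\sigma R)\,y^2+4c(1-cR)\,y-\sigma s^2R^2/4\ge0.$$
Since $\sigma R<1<2c$, this quadratic is concave and its vertex satisfies
$$0<\frac{2c(1-cR)}{R(4c-\sigma R)}<1-cR<\frac s2.$$
So $R$ occurs exactly when the discriminant is nonnegative, that is, when the left side of (7) is at least the right side.

On $[1,1/c]$, the left side of (7) decreases to zero and the right side is positive and increasing. At $R=1$ their difference is $s^2>0$. Hence the root is unique and is the maximum ratio.

As $\sigma\to0$, equation (7) forces $R\to2$, and then gives $1-cR=(2+o(1))\sqrt\sigma$. The expansion follows. ∎

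## E. Omitted Proofs from Section 6

**Proof of Theorem 4.** Let $S(\mu)=E[q^2]/E[q]$. Equation (1) says that $S(\mu)=s$. The function $S$ tends to 0 as $\mu\to0$ and to 1 as $\mu\to\infty$.

*Part 1.* Let the indices 1 and 2 refer to the two values of $t$. Both $r=p$ and $r=q$ satisfy $E[r]=sE[r]^2/E[r^2]$. This quantity decreases strictly in $r_2/r_1>1$. So $F_b-N_b$ has the sign of $p_2/p_1-q_2/q_1$.

At $\mu^*=\chi/(t_1t_2)$ we have $q=\frac{s^*}2(1+t/\chi)$, and hence $S(\mu^*)=s^*$. If $S(\mu)=s$ has a unique solution, the intermediate value theorem shows that $\mu-\mu^*$ has the sign of $s-s^*$.

Suppose that $\frac s2(1+t_2/\chi)\le1$. Then $p=\frac s2(1+t/\chi)$, so $p_2/p_1=q_2(\mu^*)/q_1(\mu^*)$. Since $q_2/q_1$ decreases strictly in $\mu$, the claim follows.

Otherwise $p_2=1$, and $s>s^*$ because $q_2(\mu^*)<1$. Consider the $\mu$ with $q_1=p_1$. There $s/2<q_2<p_2$, so the left side of (1) is negative. The unique equilibrium therefore has $q_1>p_1$ and $q_2<p_2$. Hence $F_b>N_b$, as claimed.

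*Part 2.* Take
$$t\propto(1,M,\dots,M^{n-1}),\qquad v_b=(1-(n-1)\varepsilon,\varepsilon,\dots,\varepsilon).$$
We choose $M$ large and then $\varepsilon$ small.

Fix $M>1$. For every $\mu$, the ratios $q_j/q_1$ and $(1-q_j)/(1-q_1)$ lie in $[M^{-n},M^n]$. Thus, uniformly in $\mu$,
$$\frac{\mathrm d\ln S}{\mathrm d\ln\mu}=\frac{2E[q^2(1-q)]}{E[q^2]}-\frac{E[q(1-q)]}{E[q]}=(1-q_1)(1+O(\varepsilon)).$$
For small $\varepsilon$ this is positive, so the equilibrium is unique for every $s$.

Now also fix $s$. We have $p_1\ge s/2$ and $q_1\ge q_nM^{-n}\ge sM^{-n}$. The equations $E[p(p-s)]=E[q(q-s)]=0$ then give $p_1-s=O(\varepsilon)$ and $q_1-s=O(\varepsilon)$. They also give
$$E[(p-s)^2]=s(F_b-\sigma),\qquad E[(q-s)^2]=s(N_b-\sigma).$$
As $\varepsilon\to0$, it follows that
$$\frac{s(F_b-N_b)}\varepsilon\to\sum_{k=1}^{n-1}\left[\Big(\min\Big\{1,\frac{s(1+M^k)}2\Big\}-s\Big)^2-\Big(\frac{sM^k}{\sigma+sM^k}-s\Big)^2\right].$$

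Evaluate this sum at $s=zM^{-i}$, for $1\le i\le n-1$ and $z\in\{1/2,2\}$. As $M\to\infty$, every term with $k\ne i$ tends to zero. The term with $k=i$ tends to $\frac1{16}-\frac19<0$ if $z=1/2$, and to $1-\frac49>0$ if $z=2$.

Hence, for large $M$ and then small $\varepsilon$, the sign of $F_b-N_b$ alternates across these $2n-2$ budget shares. This gives at least $2n-3$ sign changes. ∎
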